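\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\toweak}{\rightharpoonup}
\newcommand{\PO}{\Pi_{\Omega}}
\newcommand{\PP}{\Pi_{\Omega^\perp}}
\newcommand{\hXi}{\widehat{\Xi}_\gamma}
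\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}

\title{\bfseries A Short Convergence Proof for Splitting\\ Composite Semimonotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Alcantara, Dao, and Takeda for affinely constrained semimonotone inclusions, with the same hypotheses, parameter ranges, and conclusions. The proof keeps all three nonnegative remainders that appear when the squares in the basic cocoercivity estimate are completed. These remainders tend to zero along the iteration, which gives enough strong convergence to pass to the limit in the inequalities defining semimonotonicity and cocoercivity. The shadow sequence is thereby handled without an auxiliary maximally monotone operator, a sum theorem, or an appeal to a demiclosedness principle, and the two cases of the theorem are treated together. Apart from elementary Hilbert space theory, only the Krasnosel'ski\u{\i}--Mann theorem is used.
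\end{abstract}

\noindent\textbf{Keywords:} operator splitting; semimonotone operator; shadow sequence; Schur complement.

\smallskip
\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 65K10.

\section{Introduction}\label{sec:intro}

Fix three real Hilbert spaces $\cH$, $\cK$, $\cH'$. The subject of this note is the constrained inclusion
\begin{equation}\label{eq:problem}
\text{find } x\in\cH \text{ such that } 0\in Ax+PB(Rx)+N_{\Omega_b}(x).
\end{equation}
Here $A\colon\cH\rightrightarrows\cH$ is semimonotone, $B\colon\cK\to\cK$ is cocoercive, and $P\colon\cK\to\cH$ and $R\colon\cH\to\cK$ are bounded and linear. The constraint is described by a bounded linear map $M\colon\cH'\to\cH$ and a vector $b\in\cH'$ through
\[
\Omega_b\coloneqq\{x\in\cH: M^*x=b\},\qquad \Omega\coloneqq\ker(M^*).
\]
The normal cone $N_{\Omega_b}(x)$ equals $\Omega^\perp$ for $x\in\Omega_b$ and is empty otherwise. The solution set of \eqref{eq:problem} is always taken to be nonempty.

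Alcantara, Dao, and Takeda \cite{ADT26} proposed a splitting scheme for \eqref{eq:problem} that applies to multioperator, linearly coupled, and block-separable inclusions. Their main theorem \cite[Theorem~3.5]{ADT26} gives weak convergence of the main sequence of the scheme, and weak or strong convergence of its shadow sequence to a solution. Our aim is a simpler proof of that theorem.

\subsection{Related work}

For monotone operators, weak convergence of the Douglas--Rachford shadow sequence was proved by Svaiter \cite{Sva11}, who later shortened the argument \cite{Sva18}. Bauschke \cite{Bau11} derived it from a demiclosedness principle involving two mutually orthogonal affine subspaces; see also \cite[Proposition~20.60]{BC17}. The underlying observation is that the inner product of two weakly convergent sequences converges if their components in complementary subspaces converge strongly. When a cocoercive term is present, its values along the iterates are known to converge strongly for the forward-backward method \cite[Theorem~26.14]{BC17} and for Davis--Yin splitting \cite{DY17}. We use both of these ideas.

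Outside the monotone setting, the Douglas--Rachford and Chambolle--Pock methods were analyzed under semimonotonicity in \cite{EPLP25,ELP25}, before the general framework of \cite{ADT26}. Among later works, \cite{DTT26} treats monotone multioperator inclusions with scalar coefficients. The paper \cite{Alc26} treats proximal point iterations with self-adjoint preconditioners under a solution-relative form of semimonotonicity, and identifies weak limits under demiclosedness and recovery conditions. To our knowledge, the only previous proof of \cite[Theorem~3.5]{ADT26} is the original one.

\subsection{Contributions}

We retain from \cite{ADT26} the interpretation of the scheme as a forward iteration for a cocoercive map. The simplifications are the following.
\begin{enumerate}
\item We sharpen the fundamental inequality of \cite{ADT26} so that it has one nonnegative remainder for each of the three moduli of $A$ and $B$ (Lemma~\ref{lem:fundamental}). One computation covers both cases of the theorem.
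\item We deduce that each modulus, applied to the sequence on which it acts, produces a \emph{strongly} convergent sequence, even when the modulus is indefinite (Proposition~\ref{prop:strong}). Weak convergence of the shadow sequence then follows from the definition of maximality, and strong convergence takes one line. The reduction to maximally monotone operators in \cite{ADT26}, and the theory supporting it, are no longer needed.
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} contains two facts on linear operators and the Krasnosel'ski\u{\i}--Mann theorem. Section~\ref{sec:algorithm} states the algorithm and the theorem and compares the two proofs. The proof occupies Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

Strong and weak convergence are written $\to$ and $\toweak$. Recall that weakly convergent sequences are bounded, that bounded linear maps preserve weak convergence, and that
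\begin{equation}\label{eq:weakstrong}
u^k\toweak u \ \text{ and }\ v^k\to v \quad\Longrightarrow\quad \inner{u^k}{v^k}\to\inner{u}{v}.
\end{equation}

\subsection{Bounded linear operators}

All linear operators below are bounded. For a self-adjoint $S$, put
\[
S[x]\coloneqq\inner{x}{Sx},\qquad \lambda_{\max}(S)\coloneqq\sup_{\norm{x}=1}S[x].
\]
We write $S\succeq0$ if $S[x]\ge0$ for all $x$. In that case $\norm{Sx}\le\norm{S^{1/2}}\,S[x]^{1/2}$, so
\begin{equation}\label{eq:psd}
S\succeq 0 \ \text{ and }\ S[u^k]\to0\quad\Longrightarrow\quad Su^k\to0.
\end{equation}
The operator $S$ is \emph{strongly monotone} on a subspace if $S[x]\ge\alpha\norm{x}^2$ there for some $\alpha>0$. The symbol $\dagger$ denotes the Moore--Penrose inverse of an operator with closed range.

Let $\Pi_1=\PO$ and $\Pi_2=\PP$ be the orthogonal projectors onto $\Omega$ and $\Omega^\perp$. The blocks of an operator $S$ on $\cH$ are $S_{ij}\coloneqq\Pi_iS\Pi_j$, and its Schur complements are
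\[
S/S_{11}\coloneqq S_{22}-S_{21}S_{11}^\dagger S_{12},\qquad
S/S_{22}\coloneqq S_{11}-S_{12}S_{22}^\dagger S_{21}.
\]
We regard these as operators on $\cH$. The first vanishes on $\Omega$ and the second on $\Omega^\perp$. The next fact is the classical completion of the square; cf.\ \cite{Alb69}.

\begin{fact}\label{fact:schur}
Let $S$ be self-adjoint and $\{i,j\}=\{1,2\}$. If $S_{ii}\succeq0$ has closed range and $\ran(S_{ij})\subseteq\ran(S_{ii})$, then $S-S/S_{ii}\succeq0$.
\end{fact}
\begin{proof}
The range inclusion gives $S_{ii}S_{ii}^\dagger S_{ij}=S_{ij}$ and, on taking adjoints, $S_{ji}S_{ii}^\dagger S_{ii}=S_{ji}$. As $S_{ii}^\dagger\succeq0$,
\[
S-S/S_{ii}=S_{ii}+S_{ij}+S_{ji}+S_{ji}S_{ii}^\dagger S_{ij}
=(S_{ii}+S_{ij})^*S_{ii}^\dagger(S_{ii}+S_{ij})\succeq0.\qedhere
\]
\end{proof}

Call $S$ \emph{definite modulo $\Omega$} if it is self-adjoint, vanishes on $\Omega$, and is strongly monotone on $\Omega^\perp$. The following rescaling argument corresponds to \cite[Lemma~A.2]{ADT26}.

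\begin{fact}\label{fact:rescale}
Let $S$ be definite modulo $\Omega$ and put $K\coloneqq(S^{1/2})^\dagger$.
\begin{enumerate}
\item If $Z$ is self-adjoint, vanishes on $\Omega$, and satisfies $\lambda_{\max}(KZK)<1$, then $S-Z$ is definite modulo $\Omega$.
\item $\norm{M^*x}^2\le\norm{KM}^2\,S[x]$ for every $x\in\cH$.
\end{enumerate}
\end{fact}
\begin{proof}
The operator $S^{1/2}$ vanishes on $\Omega$ and restricts to an automorphism of $\Omega^\perp$. Hence $y\coloneqq S^{1/2}x$ satisfies $Ky=\PP x$ and $\norm{y}^2=S[x]$. Part (i) follows from $Z[x]=Z[Ky]\le\lambda_{\max}(KZK)\,S[x]$, and part (ii) from $M^*x=M^*Ky=(KM)^*y$.
\end{proof}

\subsection{Semimonotone operators}

Let $U,V$ be self-adjoint operators on $\cH$. Following \cite{ELP25,EPLP25}, $A$ is \emph{$(U,V)$-semimonotone} if
\begin{equation}\label{eq:semi}
\inner{x-u}{a-v}\ge U[x-u]+V[a-v]
\end{equation}
whenever $(x,a)$ and $(u,v)$ lie in its graph $\gra A$. It is \emph{maximally} so if no operator with a strictly larger graph has this property. In that case, a pair $(x,a)$ satisfying \eqref{eq:semi} for all $(u,v)\in\gra A$ belongs to $\gra A$, since it could otherwise be added to the graph. The term \emph{$V$-comonotone} means $(0,V)$-semimonotone.

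For a self-adjoint strongly monotone $W$ on $\cK$, the map $B$ is \emph{$W^{-1}$-cocoercive} if
\begin{equation}\label{eq:coco}
\inner{r-r'}{Br-Br'}\ge W^{-1}[Br-Br']\qquad\forall r,r'\in\cK.
\end{equation}
When $W^{-1}=\beta\Id$ with $\beta>0$, we say \emph{$\beta$-cocoercive}.

\begin{fact}[Krasnosel'ski\u{\i}--Mann]\label{fact:KM}
Let $F\colon\cH'\to\cH'$ be $\beta$-cocoercive, with a nonempty set of zeros $\zer(F)$. Let $\lambda_k\in[0,2\beta]$ satisfy $\sum_k\lambda_k(2\beta-\lambda_k)=+\infty$, and let $z^{k+1}=z^k-\lambda_kF(z^k)$. Then $F(z^k)\to0$, and $\{z^k\}$ converges weakly to a point of $\zer(F)$.
\end{fact}
\begin{proof}
This is \cite[Theorem~5.15]{BC17} for the nonexpansive map $\Id-2\beta F$ and the relaxation parameters $\lambda_k/(2\beta)$.
\end{proof}

\section{The algorithm and its convergence theorem}\label{sec:algorithm}

\subsection{Reformulation and algorithm}

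The assumptions, the algorithm, and the constants in this section are those of \cite[Section~3]{ADT26}. The algorithm depends on a linear operator $L$ on $\cH$ and a vector $q\in\cH$.

\begin{assumption}\label{ass:A}
The operator $A$ is $(U,V)$-semimonotone, $B$ is $W^{-1}$-cocoercive, $P^*-R$ vanishes on $\Omega$, and $\ran(M)=\Omega^\perp$.
\end{assumption}

\begin{assumption}\label{ass:B}
We have $L(\Omega)\subseteq\Omega^\perp$, and some $\bar x\in\Omega_b$ satisfies $L\bar x-q\in\Omega^\perp$. The operator $L_s\coloneqq\frac12(L+L^*)$ is definite modulo $\Omega$.
\end{assumption}

For $\gamma>0$, $w\in\Omega^\perp$, and $z\in\cH'$, set
\[
\Phi_\gamma(w)\coloneqq(\gamma A+\gamma PBR+L)^{-1}(w+q),\qquad
\Psi_\gamma(z)\coloneqq M^*\Phi_\gamma(Mz)-b.
\]
Let $\Lambda$ be the set of $\gamma>0$ for which $\Phi_\gamma(w)$ consists of exactly one point for every $w\in\Omega^\perp$. Given $\gamma\in\Lambda$ and $z^0\in\cH'$, the algorithm generates the \emph{main sequence} $\{z^k\}$ and the \emph{shadow sequence} $\{x^k\}$ by
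\begin{equation}\label{eq:algorithm}
x^k=\Phi_\gamma(Mz^k),\qquad z^{k+1}=z^k-\lambda_k(M^*x^k-b)=z^k-\lambda_k\Psi_\gamma(z^k).
\end{equation}
It is linked to \eqref{eq:problem} by the following form of \cite[Proposition~3.1]{ADT26}.

\begin{proposition}\label{prop:zeros}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, and for $\gamma\in\Lambda$, the solution set of \eqref{eq:problem} is $\{\Phi_\gamma(Mz):z\in\zer(\Psi_\gamma)\}$.
\end{proposition}
\begin{proof}
Every $x\in\Omega_b$ satisfies $Lx-q=L(x-\bar x)+(L\bar x-q)\in\Omega^\perp$. Thus $x$ is a solution exactly when $M^*x=b$ and the set $\gamma Ax+\gamma PB(Rx)+Lx-q$ meets $\Omega^\perp=\ran(M)$. The latter condition says that $x=\Phi_\gamma(Mz)$ for some $z$.
\end{proof}

\subsection{Main convergence theorem}

\begin{assumption}\label{ass:C}
The modulus $U$ is zero or is strongly monotone on $\Omega$. In addition, we are in one of two cases.
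\begin{description}
\item[Case I:] $V=0$.
\item[Case II:] $B=0$, and $V_{22}\succeq0$ has a closed range containing $\ran(V_{21})$.
\end{description}
\end{assumption}

Write $X\coloneqq U/U_{11}$, $Q\coloneqq V/V_{22}$, and $D\coloneqq P^*-R$, and define
\[
\Theta_\gamma\coloneqq
\begin{cases}
\frac{\gamma}{4}D^*WD&\text{in Case I},\\[2pt]
-\frac1\gamma L^*QL&\text{in Case II},
\end{cases}
\qquad\qquad
\hXi\coloneqq L_s-\Theta_\gamma+\gamma X,
\]
\[
\Gamma\coloneqq\Bigl\{\gamma>0:\lambda_{\max}\bigl((L_s^{1/2})^\dagger(\Theta_\gamma-\gamma X)(L_s^{1/2})^\dagger\bigr)<1\Bigr\}.
\]

\begin{theorem}[{\cite[Theorem~3.5]{ADT26}}]\label{thm:main}
Under Assumptions~\ref{ass:A}--\ref{ass:C}, take $\gamma\in\Lambda\cap\Gamma$ and put $\beta_\gamma\coloneqq\norm{(\hXi^{1/2})^\dagger M}^{-2}$. Run \eqref{eq:algorithm} with parameters $\lambda_k\in[0,2\beta_\gamma]$ such that $\sum_{k=0}^\infty\lambda_k(2\beta_\gamma-\lambda_k)=+\infty$.
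\begin{enumerate}
\item The sequence $\{z^k\}$ is bounded, $z^k\toweak z^*$ for some $z^*\in\zer(\Psi_\gamma)$, and $\Psi_\gamma(z^k)=M^*x^k-b\to0$. The point $x^*\coloneqq\Phi_\gamma(Mz^*)$ solves \eqref{eq:problem}.
\item If $U=0$, $A$ is maximally $V$-comonotone, and $\{x^k\}$ is bounded, then $x^k\toweak x^*$.
\item If $U$ is strongly monotone on $\Omega$, then $x^k\to x^*$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with the existing proof}

The main difference concerns part (ii). In \cite[Lemma~5.6]{ADT26}, the relation $x=\Phi_\gamma(Mz)$ is rewritten as an inclusion for $(A+PBR+\frac14D^*WD)^{-1}$ in Case~I and for $A^{-1}-V+V_{22}$ in Case~II. Each case has its own change of variables, its own proof of maximal monotonicity, and its own projection estimates. A demiclosedness principle is then applied.

This detour can be avoided because two remainders discarded in \cite[Lemma~5.1]{ADT26}, those belonging to $V$ and $W$, control the terms that obstruct a direct passage to the limit. The remainder belonging to $U$ is already used for part (iii) in \cite[Theorem~5.8]{ADT26}. We treat all three alike. Table~\ref{tab:comparison} lists the resulting changes.

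\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Ingredients of the two proofs. Both also use Facts~\ref{fact:rescale} and~\ref{fact:KM} and Proposition~\ref{prop:zeros}, or equivalent statements. Numbers in the middle column refer to \cite{ADT26}.}
\label{tab:comparison}
\smallskip
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.28\textwidth}@{}}
\toprule
Step & Original proof & Present proof\\
\midrule
Schur complements & A block positivity criterion for $U$ (Fact~2.2(i)) and a quadratic program for $V$ (Lemma~A.1) & One identity (Fact~\ref{fact:schur})\\
Maximal monotonicity & Two auxiliary operators (Lemma~5.6), maximality of continuous monotone maps and of inverses, Rockafellar's sum theorem (Fact~2.4), and Corollary~B.2 & Not needed\\
Weak limits & Projection estimates (Lemma~5.6) and a demiclosedness principle (Fact~2.5) & Proposition~\ref{prop:strong} and \eqref{eq:weakstrong}\\
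Strong convergence & A separate argument (Theorem~5.8) & Proposition~\ref{prop:strong} again\\
\bottomrule
\end{tabularx}
\end{table}

\section{Proof of the main convergence theorem}\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force. If $M=0$, then $b=0$ and $\Psi_\gamma=0$, both sequences are constant, and Proposition~\ref{prop:zeros} gives the result. We therefore assume $M\neq0$.

We first merge the two cases. In Case~II, the operators $P$ and $R$ affect neither the problem, nor the iteration, nor the constants, so we replace both by zero. In Case~I we have $Q=0$. Thus, in either case,
\begin{equation}\label{eq:merge}
QP=0\qquad\text{and}\qquad\Theta_\gamma=\tfrac\gamma4D^*WD-\tfrac1\gamma L^*QL.
\end{equation}
Fact~\ref{fact:schur} applies to $V$ with $i=2$. It applies to $U$ with $i=1$, because either $U=0$ or $U_{11}\succeq0$ has range $\Omega$. Hence
\begin{equation}\label{eq:remainders}
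U-X\succeq0\qquad\text{and}\qquad V-Q\succeq0.
\end{equation}
The operators $X$, $D$, and $QL$ vanish on $\Omega$, the last because $L(\Omega)\subseteq\Omega^\perp$. So $\Theta_\gamma-\gamma X$ vanishes on $\Omega$. Since $\gamma\in\Gamma$, Fact~\ref{fact:rescale}(i) with $S=L_s$, followed by Fact~\ref{fact:rescale}(ii) with $S=\hXi$, shows that $0<\beta_\gamma<+\infty$ and that
\begin{equation}\label{eq:Xi}
\hXi\text{ is definite modulo }\Omega,\qquad \hXi[x]\ge\beta_\gamma\norm{M^*x}^2\quad\forall x\in\cH.
\end{equation}

\subsection{Fundamental inequality with remainders}

To each $z\in\cH'$ we attach the three vectors
\begin{equation}\label{eq:triple}
x\coloneqq\Phi_\gamma(Mz),\qquad s\coloneqq B(Rx),\qquad a\coloneqq\tfrac1\gamma(Mz+q-Lx)-Ps.
\end{equation}
The definition of $\Phi_\gamma$ gives $a\in Ax$. For two points $z,z'$, write $\Delta z\coloneqq z-z'$, and let $\Delta x,\Delta s,\Delta a$ be the differences of the attached vectors. Then
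\begin{equation}\label{eq:linear}
M\Delta z=L\Delta x+\gamma\Delta a+\gamma P\Delta s.
\end{equation}

\begin{lemma}\label{lem:fundamental}
For all $z,z'\in\cH'$,
\begin{equation}\label{eq:fundamental}
\begin{aligned}
\inner{\Psi_\gamma(z)-\Psi_\gamma(z')}{z-z'}\ge\hXi[\Delta x]
&+\gamma(U-X)[\Delta x]+\gamma(V-Q)[\Delta a]\\
&+\gamma W^{-1}\bigl[\Delta s+\tfrac12WD\Delta x\bigr],
\end{aligned}
\end{equation}
and each of the four terms on the right is nonnegative.
\end{lemma}
\begin{proof}
The left side equals $\inner{\Delta x}{M\Delta z}$. We use \eqref{eq:linear} and $P^*=R+D$, and then \eqref{eq:semi} and \eqref{eq:coco}:
\begin{align*}
\inner{\Delta x}{M\Delta z}
&=L_s[\Delta x]+\gamma\bigl(\inner{\Delta x}{\Delta a}+\inner{R\Delta x}{\Delta s}+\inner{D\Delta x}{\Delta s}\bigr)\\
&\ge L_s[\Delta x]+\gamma\bigl(U[\Delta x]+V[\Delta a]+W^{-1}[\Delta s]+\inner{D\Delta x}{\Delta s}\bigr).
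\end{align*}
Since $QM=0$ and $QP=0$, applying $Q$ to \eqref{eq:linear} gives $Q(\gamma\Delta a)=-QL\Delta x$. As $Q$ is self-adjoint, it follows that $\gamma^2Q[\Delta a]=Q[L\Delta x]$. We may therefore substitute
\begin{align*}
U[\Delta x]&=X[\Delta x]+(U-X)[\Delta x],\\
V[\Delta a]&=\gamma^{-2}Q[L\Delta x]+(V-Q)[\Delta a],\\
W^{-1}[\Delta s]+\inner{D\Delta x}{\Delta s}&=-\tfrac14W[D\Delta x]+W^{-1}\bigl[\Delta s+\tfrac12WD\Delta x\bigr].
\end{align*}
By \eqref{eq:merge}, the first terms on the three right sides, multiplied by $\gamma$ and added to $L_s[\Delta x]$, give $\hXi[\Delta x]$. This proves \eqref{eq:fundamental}. Nonnegativity follows from \eqref{eq:remainders}, \eqref{eq:Xi}, and $W^{-1}\succeq0$.
\end{proof}

\subsection{Weak convergence of the main sequence}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
We have $\Psi_\gamma(z)-\Psi_\gamma(z')=M^*\Delta x$, so Lemma~\ref{lem:fundamental} and \eqref{eq:Xi} show that $\Psi_\gamma$ is $\beta_\gamma$-cocoercive. By Proposition~\ref{prop:zeros}, it has a zero, and each zero $z^*$ yields a solution $\Phi_\gamma(Mz^*)$. Now apply Fact~\ref{fact:KM}.
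\end{proof}

Let $(x^k,s^k,a^k)$ and $(x^*,s^*,a^*)$ be attached to $z^k$ and $z^*$ by \eqref{eq:triple}, and put $\Delta x^k\coloneqq x^k-x^*$, $\Delta s^k\coloneqq s^k-s^*$, and $\Delta a^k\coloneqq a^k-a^*$. Both statements about the shadow sequence rest on the next result, which needs neither maximality of $A$ nor boundedness of $\{x^k\}$.

\begin{proposition}\label{prop:strong}
The sequences $\PP\Delta x^k$, $\Delta s^k$, $\PO\Delta a^k$, $U\Delta x^k$, and $V\Delta a^k$ converge strongly to zero.
\end{proposition}
\begin{proof}
Take $(z,z')=(z^k,z^*)$ in \eqref{eq:fundamental}. The left side is $\inner{\Psi_\gamma(z^k)}{z^k-z^*}$, which tends to zero by part (i). Hence all four terms on the right tend to zero.

The first term gives $\PP\Delta x^k\to0$ by \eqref{eq:Xi}. Since $D$, $X$, and $\PO L$ vanish on $\Omega$, their values at $\Delta x^k$ also tend to zero. The fourth term now gives $\Delta s^k\to0$. Projecting \eqref{eq:linear} onto $\Omega$, we get
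\[
\gamma\PO\Delta a^k=-\PO L\Delta x^k-\gamma\PO P\Delta s^k\to0,
\]
and hence $Q\Delta a^k=Q\PO\Delta a^k\to0$. Finally, by \eqref{eq:psd}, the second and third terms give $(U-X)\Delta x^k\to0$ and $(V-Q)\Delta a^k\to0$. Adding $X\Delta x^k\to0$ and $Q\Delta a^k\to0$, respectively, completes the proof.
\end{proof}

\subsection{Weak convergence of the shadow sequence}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Since $\{x^k\}$ is bounded, it suffices to show that every weakly convergent subsequence has limit $x^*$. Pass to such a subsequence, say $x^k\toweak x$. From \eqref{eq:triple}, $z^k\toweak z^*$, and $s^k\to s^*$, we obtain
\begin{equation}\label{eq:limit}
a^k\toweak a\coloneqq\tfrac1\gamma(Mz^*+q-Lx)-Ps^*.
\end{equation}
By Proposition~\ref{prop:strong}, the sequences $\PP x^k$, $\PO a^k$, and $Va^k$ converge strongly, necessarily to their weak limits $\PP x$, $\PO a$, and $Va$. For any $(u,v)\in\gra A$, inequalities \eqref{eq:semi} and \eqref{eq:coco} give
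\begin{align*}
\inner{\PP(x^k-u)}{a^k-v}+\inner{x^k-u}{\PO(a^k-v)}&\ge\inner{a^k-v}{V(a^k-v)},\\
\inner{Rx^k-Rx}{s^k-B(Rx)}&\ge W^{-1}[s^k-B(Rx)].
\end{align*}
In every inner product here, one factor converges strongly and the other at least weakly. By \eqref{eq:weakstrong},
\[
\inner{x-u}{a-v}\ge V[a-v]\qquad\text{and}\qquad 0\ge W^{-1}[s^*-B(Rx)].
\]
The first inequality holds for all $(u,v)\in\gra A$, so $a\in Ax$ by maximality. The second gives $s^*=B(Rx)$. Thus \eqref{eq:limit} yields $Mz^*+q\in\gamma Ax+\gamma PB(Rx)+Lx$. Since $\gamma\in\Lambda$, this means that $x=\Phi_\gamma(Mz^*)=x^*$.
\end{proof}

\subsection{Strong convergence of the shadow sequence}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
Choose $\alpha>0$ with $U[u]\ge\alpha\norm{u}^2$ for $u\in\Omega$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:strong},
\[
\alpha\norm{\PO\Delta x^k}\le\norm{U\PO\Delta x^k}\le\norm{U\Delta x^k}+\norm{U}\,\norm{\PP\Delta x^k}\to0.
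\]
Both components of $\Delta x^k$ thus tend to zero, and $x^k\to x^*$.
\end{proof}

The proof of Theorem~\ref{thm:main} is complete. The same argument applies under weaker hypotheses, as we now record.

\begin{remark}[Relaxing Assumption~\ref{ass:C}]\label{rem:extension}
\leavevmode
\begin{enumerate}
\item The condition on $U$ in Assumption~\ref{ass:C} was used only to invoke Fact~\ref{fact:schur}. It is therefore enough that $U_{11}\succeq0$ have a closed range containing $\ran(U_{12})$. Part (ii) then holds whenever $A$ is maximally $(U,V)$-semimonotone and $\{x^k\}$ is bounded, because the extra term $\inner{x^k-u}{U(x^k-u)}$ also passes to the limit by Proposition~\ref{prop:strong}.
\item One can allow $B$ and $V$ to be nonzero together. Keep the conditions on $V$ from Case~II, and replace $B=0$ by strong monotonicity of $G\coloneqq W^{-1}+P^*QP$. Put
\[
E\coloneqq\tfrac\gamma2D+P^*QL,\qquad\Theta_\gamma\coloneqq\tfrac1\gamma(E^*G^{-1}E-L^*QL),
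\]
which agrees with \eqref{eq:merge} when $QP=0$. Now \eqref{eq:linear} gives $Q[\Delta a]=Q[\frac1\gamma L\Delta x+P\Delta s]$, and expanding both sides verifies that
\[
\gamma\bigl(Q[\Delta a]+W^{-1}[\Delta s]+\inner{D\Delta x}{\Delta s}\bigr)
=-\Theta_\gamma[\Delta x]+\gamma G\bigl[\Delta s+\tfrac1\gamma G^{-1}E\Delta x\bigr].
\]
Thus \eqref{eq:fundamental} holds with this last square as its fourth term. Since $E$ and $\Theta_\gamma$ vanish on $\Omega$, the remaining steps are unchanged, and Theorem~\ref{thm:main} holds with $\Gamma$ and $\beta_\gamma$ computed from this $\Theta_\gamma$. A comparable balance between cocoercivity and comonotonicity constants appears in \cite{PR26} for a nonlinear forward-backward method.
\end{enumerate}
\end{remark}

\section{Concluding remarks}

All three parts of the theorem come from the single inequality \eqref{eq:fundamental}. Its first term makes $\Psi_\gamma$ cocoercive and so gives convergence of the main sequence. Its remainders then supply the strong limits that identify the limit of the shadow sequence. Maximality of $A$ is used once, and only through its definition.

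\end{document}
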